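\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\upshape(\alph*)},ref=\alph*}

\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\lock}{\mathsf{L}_\ba}
\newcommand{\st}{\;\mathord{;}\;}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ergsup}{erg\,sup}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\epsilon}{\varepsilon}
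\renewcommand{\phi}{\varphi}
\renewcommand{\setminus}{\smallsetminus}

\begin{document}

\title{A short proof that periodic optimization is prevalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bochi and Zhang proved that a prevalent super-continuous function on the
one-sided shift on two symbols has a unique maximizing measure, which is
periodic and stable under perturbation. We give a short self-contained proof,
using the same random perturbations. By Ma\~n\'e's lemma, the conclusion can
fail only if two cycles of a de~Bruijn graph are both almost maximizing, and
moving a single Haar coefficient shows that this is improbable. In a separate
section we add an entropy estimate and reach H\"older functions, which gives a
short proof, for this shift, of a recent theorem of Hao, Koval, and Li.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Why should a random function prefer a periodic orbit?}

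Ergodic optimization studies the invariant measures that give a function its
largest possible average. For chaotic dynamics and a typical regular function,
one expects the maximum to be attained on a periodic orbit. Hunt and
Ott~\cite{HO} conjectured this with ``typical'' understood probabilistically,
and Yuan and Hunt~\cite{YH} with ``typical'' understood topologically. The
topological statement was proved by Quas and Siefken~\cite{QS} for
super-continuous functions on shifts, and by Contreras~\cite{Contreras} for
Lipschitz functions and expanding maps; see also~\cite{HLMXZ}.

Bochi and Zhang~\cite{BZ} formulated the probabilistic problem in terms of
prevalence, and solved it on the binary shift for functions whose variations
decay doubly exponentially. Ding, Li, and Zhang~\cite{DLZ} allowed a much
slower, but still superexponential, decay. Recently Hao, Koval, and
Li~\cite{HKL} reached exponential decay, on all subshifts of finite type. Gao,
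Shen, and Zhang~\cite{GSZ} treated analytic expanding circle maps by
one-dimensional methods.

The three symbolic results all rest on versions of the \emph{gap criterion}
of~\cite{BZ}, which compares a function with a truncation of it and is the
longest step of that paper. Our purpose is to prove the theorem of Bochi and
Zhang without this comparison, and with a probabilistic estimate that involves
one variable at a time.

\subsection{The statements}

Let $\sigma$ be the shift on $\Omega \coloneqq \{0,1\}^\N$, where $0 \in \N$,
and let $\cM_\sigma$ be the set of its invariant Borel probability measures. For
continuous $f$ we write
$$
\langle f,\mu\rangle \coloneqq \int f \,\mathrm{d}\mu , \qquad
\ergsup f \coloneqq \max_{\mu\in\cM_\sigma} \langle f,\mu\rangle .
$$
A measure that attains the maximum is called \emph{maximizing}. An invariant
measure $\mu$ carried by one periodic orbit is called \emph{periodic}, and
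$\per(\mu)$ is the cardinality of the orbit.

Let $\ba=(a_n)$ decrease strictly to $0$. Denote by $\var_n(f)$ the supremum of
$|f(x)-f(y)|$ over the pairs $x$, $y$ that share their first $n$ symbols. The
functions for which
$$
\Lip(f) \coloneqq \sup_{n \in \N} \frac{\var_n(f)}{a_n}
$$
is finite form a Banach space $C^\ba(\Omega)$, with norm
$\|f\|_{\Lip} \coloneqq \|f\|_\infty+\Lip(f)$. A function has the
\emph{locking property} if one periodic measure is the unique maximizing measure
of every function in some neighborhood of it. These functions form an open set
$\lock \subset C^\ba(\Omega)$.

A Borel subset $S$ of a Banach space is \emph{prevalent}~\cite{HSY} if some
compactly supported Borel probability measure gives full mass to every translate
of~$S$. The sequence $\ba$ is called \emph{evanescent} if
\begin{equation}\label{e.eva}
a_{n+1}/a_n = O\big(2^{-2^{n+2}}\big).
\end{equation}

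\begin{theorem}[Bochi--Zhang]\label{t.prevalence}
For every evanescent sequence $\ba$, the set $\lock$ is prevalent in
$C^\ba(\Omega)$.
\end{theorem}

Throughout the paper we assume that there is $\theta<1$ such that
\begin{equation}\label{e.theta}
a_{n+1}\le \theta a_n \quad\text{for all } n .
\end{equation}
Evanescent sequences have this property, since their ratios are less than $1$
and tend to $0$.

\subsection{The transverse measures}

Let $\Omega^*$ be the set of finite words, the empty one included. A word
$\omega$ has a length $|\omega|$, a cylinder $[\omega]$, and a \emph{Haar
function} $h_\omega \coloneqq \frac12(\chi_{[\omega0]}-\chi_{[\omega1]})$. A
\emph{gauge} is a family $\bb=(b_\omega)_{\omega\in\Omega^*}$ of positive
numbers. Write $\bar b_n$ and $\underline b_n$ for the largest and the smallest
$b_\omega$ with $|\omega|=n$. The gauge is \emph{admissible} if
\begin{equation}\label{e.adm}
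\bar b_n=o(a_n) \quad\text{and}\quad \log(a_n/\underline b_n)=O(n).
\end{equation}
For instance, $b_\omega = a_{|\omega|}/(|\omega|+1)$ is admissible. The
\emph{Hilbert brick} $\cH_\bb$ consists of the sums
$g=\sum c_\omega h_\omega$ with $|c_\omega|\le b_\omega$. It is compact in
$C^\ba(\Omega)$, by Lemma~\ref{l.compact} below. Let $\P_\bb$ be the law of $g$
when the $c_\omega$ are independent and uniform in $[-b_\omega,b_\omega]$.
Theorem~\ref{t.prevalence} then follows from a more precise statement.

\begin{theorem}[Bochi--Zhang]\label{t.brick}
Let $\ba$ be evanescent, $\bb$ admissible, and $f_0\in C^\ba(\Omega)$. Then
$f_0+g\in\lock$ for $\P_\bb$-almost every $g$.
\end{theorem}

With exponentially distributed coefficients and some extra work, the method
removes evanescence altogether.

\begin{theorem}\label{t.holder}
For every sequence $\ba$ satisfying \eqref{e.theta}, the set $\lock$ is
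prevalent in $C^\ba(\Omega)$.
\end{theorem}

When $a_n=\theta^n$, this is the case of the binary shift in
\cite[Theorem~1.1]{HKL}.

\subsection{Ideas of the proof, their sources, and plan of the paper}

The words of length $n$ charged by a maximizing measure form a union of cycles
of the de~Bruijn graph. Ma\~n\'e's lemma shows that \emph{each} of these cycles
is maximizing up to an error $O(a_n)$. Hence a function is locked if only one
cycle is that good (Section~\ref{s.criterion}). If two cycles are that good,
then some arc belongs to one and not to the other, and this confines one Haar
coefficient to a very short interval. Summing over the $2^n$ arcs proves
Theorem~\ref{t.brick} (Section~\ref{s.proof}).

Both tools are classical, and we prove what we need of them. For Ma\~n\'e's
lemma see \cite{Bousch,CLT}. It is used to produce almost maximizing periodic
orbits in \cite{BQ,Morris}, and in the entropy reduction of~\cite{HKL}. Moving
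one weight at a time is the idea of the isolation lemma of Mulmuley, Vazirani,
and Vazirani~\cite{MVV}; see \cite{BV} for continuous weights.

What we contribute is the observation that these tools suffice. The first
replaces the truncations, the rotation polytopes, and the comparison of cycle
decompositions across levels in \cite[\S\S3--4]{BZ}. The criterion obtained
there is quoted in \cite[Lemma~4.1]{DLZ} and adapted in
\cite[Appendix~B]{HKL}. The second replaces the count of polytope edges in
\cite[\S5]{BZ} and the conditional gap estimates of \cite[\S5]{DLZ}.

Section~\ref{s.holder} proves Theorem~\ref{t.holder} and lists the further ideas
that it borrows. It is not needed for Theorems~\ref{t.prevalence}
and~\ref{t.brick}. Section~\ref{s.questions} mentions two questions.

\section{A criterion for the locking property}\label{s.criterion}

\subsection{Cycles}

Let $n\ge1$. The \emph{de~Bruijn graph} $G_n$ has the words of length $n-1$ as
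nodes and the words of length $n$ as arcs, each arc leading from its prefix to
its suffix. A closed walk of length $p$ spells a point $x=\sigma^p x$ whose
subwords of length $n$ are the arcs of the walk. If the walk repeats no node, we
call the corresponding periodic measure an \emph{$n$-cycle}. Its period is at
most $2^{n-1}$. For $\nu\in\cM_\sigma$, put
$$
\cW_n(\nu)\coloneqq\{w \in \Omega^* \st |w|=n,\ \nu([w])>0\}.
$$
These are the words of length $n$ that occur in points of $\supp\nu$. If $\xi$
is an $n$-cycle, then $\cW_n(\xi)$ never contains both $\omega0$ and $\omega1$.

\begin{lemma}\label{l.cycles}
Let $\nu\in\cM_\sigma$.
\begin{enumerate}
\item\label{i.union} $\cW_n(\nu)$ is a union of sets $\cW_n(\xi)$, where each
$\xi$ is an $n$-cycle.
\item\label{i.rigid} If $\xi$ is an $n$-cycle and
$\cW_n(\nu)\subset\cW_n(\xi)$, then $\nu=\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Poincar\'e recurrence, each $w\in\cW_n(\nu)$ lies on a closed walk with arcs
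in $\cW_n(\nu)$. A shortest such walk repeats no node, which gives
(\ref{i.union}). In (\ref{i.rigid}), each $x\in\supp\nu$ shares its first $n$
symbols with some $z\in\supp\xi$. At most one arc of $\cW_n(\xi)$ leaves any
node, so $x=z$.
\end{proof}

\subsection{Almost maximizing measures}

Call $\xi\in\cM_\sigma$ \emph{$\delta$-maximizing} for $f$ if
$\langle f,\xi\rangle\ge\ergsup f-\delta$. Let $\kappa\coloneqq2/(1-\theta)$.

\begin{lemma}\label{l.mane}
Let $\nu$ be maximizing for $f\in C^\ba(\Omega)$. Every $\xi\in\cM_\sigma$ with
$\cW_n(\xi)\subset\cW_n(\nu)$ is $\kappa\Lip(f)a_n$-maximizing for $f$.
\end{lemma}

\begin{proof}
We may assume that $\ergsup f=0$. Put $V_k\coloneqq\sum_{j\ge k}\var_j(f)$ and
$S_Nf\coloneqq\sum_{j<N}f\circ\sigma^j$. For any $y\in\Omega$ and $N \ge 1$, the
periodic point $z$ that repeats the first $N$ symbols of $y$ has $S_Nf(z)\le0$,
whence $S_Nf(y)\le V_1$. Thus
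$$
u(x)\coloneqq\sup_{\omega\in\Omega^*}S_{|\omega|}f(\omega x)
$$
is finite. Its definition gives $\var_k(u)\le V_{k+1}$ and
$u\circ\sigma\ge u+f$. So $\phi\coloneqq u\circ\sigma-u-f$ is continuous and
nonnegative, and
$$
\var_n(\phi)\le V_n+V_{n+1}+\var_n(f)=2V_n\le\kappa\Lip(f)a_n .
$$
Since $\langle\phi,\nu\rangle=0$, the function $\phi$ vanishes on $\supp\nu$.
Every point of $\supp\xi$ shares its first $n$ symbols with a point of
$\supp\nu$. Therefore
$-\langle f,\xi\rangle=\langle\phi,\xi\rangle\le\var_n(\phi)$.
\end{proof}

\begin{corollary}\label{c.criterion}
Let $f\in C^\ba(\Omega)$ and $\delta>\kappa\Lip(f)a_n$. If at most one $n$-cycle
is $\delta$-maximizing for $f$, then $f\in\lock$.
\end{corollary}

\begin{proof}
Take $\epsilon>0$ with $\kappa(\Lip(f)+\epsilon)a_n\le\delta-2\epsilon$. Let
$\|\tilde f-f\|_{\Lip}<\epsilon$, and let $\nu$ be maximizing for $\tilde f$. By
Lemma~\ref{l.mane}, every $n$-cycle $\xi$ with $\cW_n(\xi)\subset\cW_n(\nu)$ is
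$(\delta-2\epsilon)$-maximizing for $\tilde f$, hence $\delta$-maximizing for
$f$. So there is only one possible $\xi$, and it depends neither on $\tilde f$
nor on $\nu$. Lemma~\ref{l.cycles} gives first $\cW_n(\nu)=\cW_n(\xi)$ and then
$\nu=\xi$.
\end{proof}

\section{Proof of prevalence for evanescent sequences}\label{s.proof}

We first check that $\P_\bb$ is well defined and compactly supported.

\begin{lemma}\label{l.compact}
If $\bar b_n=o(a_n)$, then $(c_\omega)\mapsto\sum c_\omega h_\omega$ is a
continuous map from the compact space $\prod[-b_\omega,b_\omega]$ to
$C^\ba(\Omega)$. The same holds with $\chi_{[\omega]}$ in place of $h_\omega$.
\end{lemma}

\begin{proof}
The terms with $|\omega|=n$ add up to a function that is bounded by $\bar b_n$
and depends only on the first $n+1$ symbols. Let
$\epsilon_N\coloneqq\sup_{n\ge N}\bar b_n/a_n$. The sum over $|\omega|\ge N$ is
then bounded by $\kappa\epsilon_Na_0$, and its $k$-th variation is at most
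$2\sum_{n\ge\max(k,N)}\bar b_n\le\kappa\epsilon_Na_k$. So the series converges
in $C^\ba(\Omega)$, uniformly in the coefficients.
\end{proof}

The probabilistic estimate comes from the following inequality.

\begin{lemma}\label{l.monotone}
If $\xi$ is $\delta$-maximizing for $f+sh$ and $\eta$ is $\delta$-maximizing for
$f+th$, then $(t-s)\langle h,\xi-\eta\rangle\le2\delta$.
\end{lemma}

\begin{proof}
Add $\langle f+sh,\eta-\xi\rangle\le\delta$ and
$\langle f+th,\xi-\eta\rangle\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.brick}]
Take $C>\kappa\max_{g\in\cH_\bb}\Lip(f_0+g)$. Fix $n\ge1$ and put
$\delta\coloneqq Ca_n$. Say that a word $w$ of length $n$ is \emph{contested} if
$w\in\cW_n(\xi)\setminus\cW_n(\eta)$ for two $n$-cycles $\xi$, $\eta$ that are
$\delta$-maximizing for $f_0+g$. This is a closed condition on $g$. If
$f_0+g\notin\lock$, then some word is contested, by
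Corollary~\ref{c.criterion} and Lemma~\ref{l.cycles}(\ref{i.rigid}).

Fix $w=\omega i$, with $i\in\{0,1\}$, and let $h\coloneqq(-1)^ih_\omega$. For
any $n$-cycles $\xi$, $\eta$ with $w\in\cW_n(\xi)\setminus\cW_n(\eta)$ we have
$$
\langle h,\xi\rangle=\frac1{2\per(\xi)}\ge2^{-n}
\quad\text{and}\quad \langle h,\eta\rangle\le0 .
$$
Freeze all coefficients of $g$ except $c_\omega$. Then $f_0+g=f+th$, where $f$
is fixed and $t$ is uniform in $[-b_\omega,b_\omega]$. Suppose that $w$ is
contested at two parameters $s<t$. Taking $\xi$ from the first and $\eta$ from
the second, Lemma~\ref{l.monotone} gives $t-s\le2^{n+1}\delta$. So $w$ is
contested with probability at most $2^n\delta/b_\omega$. Summing over $w$,
\begin{equation}\label{e.bound}
\P_\bb\big(\{g\st f_0+g\notin\lock\}\big)\le C\,4^n\,a_n/\underline b_{n-1}.
\end{equation}
By \eqref{e.eva} and \eqref{e.adm}, the right-hand side is at most
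$2^{-2^{n+1}+O(n)}$. Let $n\to\infty$.
\end{proof}

This completes the proof of Theorem~\ref{t.prevalence} as well.

\begin{remark}
With $b_\omega=a_{|\omega|}/(|\omega|+1)$, the bound \eqref{e.bound} tends to
$0$ whenever $a_{n+1}/a_n=O(\rho^n)$ for some $\rho<1/4$. So the same argument
proves \cite[Theorem~1.1]{DLZ}.
\end{remark}

\section{Extension to H\"older functions}\label{s.holder}

We now assume only \eqref{e.theta} and prove Theorem~\ref{t.holder}. The factor
$4^n$ in \eqref{e.bound} is no longer affordable. We replace it by the square of
a period, and then show that short periods suffice.

Several steps have counterparts in~\cite{HKL}: competing orbits should have the
same words, this forces a stretched exponential bound on their periods, and one
ends with the halving argument of~\cite{HLMXZ}. Our exponential coefficients
play a role similar to that of the $\ell^1$-balls in~\cite{HKL}. The gain is
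that a single probabilistic lemma takes the place of the four separate
eliminations of orbits made there.

\subsection{Exponential coefficients}

Fix $f_0\in C^\ba(\Omega)$. For the words $w$ of length $m\ge1$, let the $t_w$
be independent exponential random variables of mean $a_m/m^2$, and put
$$
g\coloneqq\sum_w t_w\chi_{[w]},\qquad f\coloneqq f_0+g .
$$
The inequality $t_w\le a_m/m$ fails with probability $e^{-m}$, and
$\sum2^me^{-m}<\infty$. So almost surely it fails for only finitely many $w$,
and then $g\in C^\ba(\Omega)$ by Lemma~\ref{l.compact}. With positive
probability it never fails, and conditioned on that event the law of $g$ has
compact support. It is therefore enough to prove that $f\in\lock$ almost surely.

\begin{lemma}\label{l.isolation}
Almost surely, $f$ has the following property:
\begin{itemize}
\item[$(*)$] For all large $m$ and all $p\ge1$, the periodic measures of period
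at most $p$ that are $a_m(mp)^{-4}$-maximizing all have the same set $\cW_m$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $m$ and $p$. Let $\delta\coloneqq a_m(mp)^{-4}$ and $b\coloneqq a_m/m^2$,
and let $\Xi$ be the finite set of periodic measures of period at most $p$. For
$|w|=m$, consider two events:
\begin{itemize}
\item $T_w$: there are $\delta$-maximizing $\xi,\eta\in\Xi$ with
$w\in\cW_m(\xi)\setminus\cW_m(\eta)$;
\item $E_w$: every $\xi$ that maximizes $\langle f,\cdot\rangle$ within $\Xi$
has $w\in\cW_m(\xi)$.
\end{itemize}
At most $p$ of the events $E_w$ occur at once, so $\sum_w\P(E_w)\le p$.

Freeze all coefficients except $t_w$. Suppose that $T_w$ holds for some value of
$t_w \ge 0$, and let $s$ be the least such value. If $\xi,\eta\in\Xi$ and
$w\in\cW_m(\xi)\setminus\cW_m(\eta)$, then
$\langle\chi_{[w]},\xi-\eta\rangle\ge1/p$. So by Lemma~\ref{l.monotone}, $T_w$
implies $t_w\in[s,s+2\delta p]$, which has probability at most
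$(2\delta p/b)e^{-s/b}$. On the other hand, if $t_w>s+\delta p$, then the
measure $\xi$ provided by $T_w$ at $s$ is strictly better than every $\eta$ with
$w\notin\cW_m(\eta)$, and so $E_w$ holds. This has probability
$e^{-(s+\delta p)/b}\ge e^{-1}e^{-s/b}$. Integrating over the frozen
coefficients, we get $\P(T_w)\le(6\delta p/b)\,\P(E_w)$. Hence
$$
\sum_{|w|=m}\P(T_w)\le\frac{6\delta p^2}{b}=\frac6{m^2p^2}.
$$
This is summable over $(m,p)$, and the Borel--Cantelli lemma applies.
\end{proof}

\subsection{Short cycles}

Given $\nu\in\cM_\sigma$, let $\ell_n$ be the least length of a closed walk in
$G_n$ with arcs in $\cW_n(\nu)$, and let $\xi_n$ be an $n$-cycle that realizes
it. Let $H_n\coloneqq-\sum_{|w|=n}\nu([w])\log\nu([w])$. The sequences $\ell_n$
and $H_n$ are nondecreasing and, as is well known, $H_n/n$ is nonincreasing. The
next lemma is a Shannon entropy version of the counting argument of Bressaud and
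Quas~\cite{BQ}.

\begin{lemma}\label{l.girth}
We have $\log\ell_n\le2H_n-H_{2n}+\log(6n)$. In particular, $\log\ell_n=o(n)$.
\end{lemma}

\begin{proof}
Since $H_{2n}\le2H_n$, we may assume that $\ell_n>n$. Let $q\ge1$ be the largest
integer with $qn<\ell_n$, so that $\ell_n\le2qn$. For $v,w\in\cW_n(\nu)$, write
$v\to w$ if $\nu([vw])>0$. There is no closed chain of at most $q$ arrows, since
concatenating its words would give a closed walk in $\cW_n(\nu)$ of length at
most $qn$. So the terms of a chain $v_1\to\dots\to v_q$ are distinct. Moreover,
no other ordering of them is a chain, as it would contain an arrow $v_j\to v_i$
with $i<j$.

Let $X=(X_1,\dots,X_q)$ be the stationary Markov chain on $\cW_n(\nu)$ whose
consecutive pairs have law $\nu([vw])$. Its entropy is
$H_n+(q-1)(H_{2n}-H_n)\ge q(H_{2n}-H_n)$. Shuffle its terms by an independent
uniform permutation, and call the result $Y$. By the previous paragraph, $Y$
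determines both $X$ and the permutation. Each term of $Y$ has entropy $H_n$.
Therefore
$$
\log q!+q(H_{2n}-H_n)\le H(Y)\le qH_n .
$$
As $q!\ge(q/e)^q$, we get $\log q\le1+2H_n-H_{2n}$, which gives the inequality.
The last assertion holds because $H_n/n$ converges.
\end{proof}

\begin{proposition}\label{p.periodic}
If $f\in C^\ba(\Omega)$ satisfies $(*)$, then it has a periodic maximizing
measure.
\end{proposition}

\begin{proof}
By Lemma~\ref{l.mane}, every invariant measure carried by the support of a
maximizing measure is maximizing. So there is a maximizing measure $\nu$ whose
support is a minimal set. Define $\ell_n$, $\xi_n$, $H_n$ from $\nu$. By the
same lemma, $\xi_n$ is $Ca_n$-maximizing, where $C\coloneqq\kappa\Lip(f)$.

We claim that if $\alpha\in(0,1]$ and $\log\ell_n=o(n^\alpha)$, then
\begin{equation}\label{e.same}
\cW_m(\xi_n)=\cW_m(\nu)
\quad\text{whenever $m$ is large and } m\le n-\tfrac14n^\alpha .
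\end{equation}
Indeed, every $j\ge n$ satisfies $j-m\ge j^\alpha/4$. So for large $m$ we have
$$
Ca_j\le C\theta^{j^\alpha/4}a_m\le a_m(j\ell_{j+1})^{-4}
\le a_m(m\ell_{j+1})^{-4}.
$$
Property $(*)$ with $p=\ell_{j+1}$ gives $\cW_m(\xi_j)=\cW_m(\xi_{j+1})$ for all
$j\ge n$. By minimality, once $j$ is large enough, every word of $\cW_j(\nu)$
contains all the words of $\cW_m(\nu)$, and then $\cW_m(\xi_j)=\cW_m(\nu)$. This
proves the claim.

By Lemma~\ref{l.girth} we may take $\alpha=1$. Let $n=2^k$ be large and
$m=3n/4$. By \eqref{e.same}, the set $\cW_m(\nu)$ has at most $\ell_n$ elements,
so
$$
\tfrac34H_n\le H_m\le\log\ell_n\le2H_n-H_{2n}+\log(6n).
$$
Thus $H_{2n}\le\frac54H_n+\log(6n)$, and iteration gives
$H_{2^k}=O((5/4)^k)$. Since $5/4<\sqrt2$, we obtain $H_n=o(\sqrt n)$, and then
$\log\ell_n=o(\sqrt n)$ by Lemma~\ref{l.girth}.

So we may take $\alpha=1/2$. Moreover, since $\log \ell_{k^2} = o(k)$, there are
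arbitrarily large $k$ such that $\ell_n<2\ell_m$ for $m=k^2$ and $n=(k+1)^2$.
For such $k$, the measure $\xi_n$ is an $m$-cycle: otherwise its walk in $G_m$
would split into two closed walks, each of length at least $\ell_m$. Now
\eqref{e.same} and Lemma~\ref{l.cycles}(\ref{i.rigid}) give $\nu=\xi_n$.
\end{proof}

\subsection{From periodicity to locking}

The last step is standard; compare \cite[Remark~4.5]{YH} and
\cite[Theorem~2.4]{GSZ}.

\begin{lemma}\label{l.push}
Let $\mu$ be an $m$-cycle, and let $B\coloneqq\bigcup_{w\in\cW_m(\mu)}[w]$. If
$\mu$ is maximizing for $f \in C^\ba(\Omega)$, then $f+t\chi_B\in\lock$ for
every $t>0$.
\end{lemma}

\begin{proof}
Let $p\coloneqq\per(\mu)$ and $\nu\in\cM_\sigma \setminus \{\mu\}$. Then
$\nu(B^\mathsf{c})>0$, by Lemma~\ref{l.cycles}(\ref{i.rigid}). Let $D_k$ be the
set of points whose longest common prefix with a point of $\supp\mu$ has length
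$k$. These sets partition $\Omega\setminus\supp\mu$. If $k<m$ then
$D_k\subset B^\mathsf{c}$. If $k\ge m$ then
$\sigma^{k-m+1}(D_k)\subset B^\mathsf{c}$, because at most one arc of
$\cW_m(\mu)$ leaves any node. In both cases $\nu(D_k)\le\nu(B^\mathsf{c})$.

For $r\in C^\ba(\Omega)$, the function $R\coloneqq S_pr/p$ equals
$\langle r,\mu\rangle$ on $\supp\mu$. Hence
$$
\langle r,\nu-\mu\rangle=\langle R,\nu-\mu\rangle
\le\sum_k\var_k(R)\,\nu(D_k)\le K\Lip(r)\,\nu(B^\mathsf{c}),
$$
where $K\coloneqq\sum_ka_{\max(k-p,0)}<\infty$. It follows that
$$
\langle f+t\chi_B+r,\nu-\mu\rangle\le\big(K\Lip(r)-t\big)\nu(B^\mathsf{c}),
$$
which is negative whenever $\Lip(r)<t/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.holder}]
By Lemma~\ref{l.isolation} and Proposition~\ref{p.periodic}, almost surely
$f=f_0+g$ has a periodic maximizing measure. Fix a periodic measure $\mu$; it is
an $m$-cycle for some $m$. The functions outside $\lock$ for which $\mu$ is
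maximizing form a closed set. By Lemma~\ref{l.push}, this set meets each line
parallel to $\chi_B$ at most once. The coefficients $(t_w)_{|w|=m}$ have a joint
density and are independent of the others, so by Fubini's theorem $f$ lies in
this set with probability $0$. There are only countably many $\mu$, so
$f\in\lock$ almost surely.
\end{proof}

\section{Remaining questions}\label{s.questions}

Lemma~\ref{l.isolation} uses the fact that the density of an exponential law is
proportional to its tail, and a uniform law obeys no such bound near its
endpoint. Does Theorem~\ref{t.brick} nevertheless hold for $a_n=\theta^n$ and,
say, the gauge $b_\omega=\theta^{|\omega|}/(|\omega|+1)$?

Hunt and Ott~\cite{HO} also predicted that large periods are rare.
Proposition~\ref{p.periodic} uses the convergence of $H_n/n$ without a rate, so
as written it gives no bound on the period. How fast does the probability of a
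period greater than $p$ decay, for the random functions of
Section~\ref{s.holder}?

\end{document}
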